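# The Sample Complexity of High Dimensional Bayesian Optimization with Matérn Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

How many evaluations Bayesian optimization needs as the dimension $D$ grows is an open problem, even when the objective is drawn from the prior that the algorithm uses. We settle it for Matérn priors of any fixed smoothness $\nu>0$ and lengthscale on $[0,1]^D$. With or without noise, the number of evaluations needed for any fixed expected simple regret is

$$\Big[\Theta\Big(\frac{\log D}{\log\log D}\Big)\Big]^{D/(2\nu)}.$$

Hence no budget of the form $C^D$ suffices, whatever the algorithm. Non-adaptive designs need $D^{\Theta(D)}$ evaluations, so adaptivity saves a superexponential factor. We also determine how the optimal regret grows when the budget falls below the threshold. These results follow from one formula for scale mixtures of Gaussian kernels, which also covers the powered exponential and rational quadratic kernels.

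## 1 Introduction

Bayesian optimization (BO) maximizes an expensive function by modelling it as a Gaussian process (GP), very often with a Matérn kernel. Its performance deteriorates with the dimension, but it is not known how much of this loss is unavoidable. The question goes back at least to Wasilkowski (1992), who noted that the average-case complexity of global optimization was unknown.

The obstacle is that the objective is random. Worst-case lower bounds hide a bump where the algorithm does not look (Scarlett, Bogunovic and Cevher 2017; Ma and Scarlett 2026). They concern a ball in the reproducing kernel Hilbert space (RKHS), and a sample path almost surely lies outside that space. Sample paths also reward adaptive search: Wu et al. (2023) observe that local search reaches values far beyond those of any feasible grid.

Much of the literature avoids the issue by assuming a low effective dimension (Wang et al. 2013), an additive form (Kandasamy, Schneider and Póczos 2015), or a lengthscale that grows with $D$ (Hvarfner, Hellsten and Nardi 2024).

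For the unmodified prior, the analysis of Srinivas et al. (2012) gives average regret $\sqrt{D\gamma_n/n}$ up to logarithms. The information gain $\gamma_n$ is of order $n^{D/(2\nu+D)}$ (Vakili, Khezeli and Picheny 2021; Janz, Akhavan and Tsybakov 2026). Even if its dimension-dependent constants are ignored, this bound is small only when $n\ge D^{D/(2\nu)}$. Sharper Bayesian bounds (Scarlett 2018; Iwazaki 2025; Zheng 2026) fix $D$ and let $n$ grow. The lower bound of Grünewälder et al. (2010) uses a specially built process. Results for growing $D$ treat $L^2$ approximation of tensor product fields (Lifshits and Tulyakova 2006) or restricted classes of algorithms (Huang and Sellke 2022; Benning and Döring 2026). *To our knowledge, the growth in $D$ of the sample complexity under a Matérn prior has not been determined.*

We determine it by viewing the objective as a superposition of fields with different lengthscales. A budget of $e^{RD}$ resolves lengthscales down to about $e^{-R}$ throughout the cube. If the unresolved part has variance $w$, roughly $e^{\Theta(wD\log D)}$ small regions remain candidates for the maximum. The problem becomes solvable once the budget also pays for searching these regions one by one. Our contributions are:

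- An algorithm that restricts the search to a discrete family of small balls. For Matérn priors it replaces the base $D$ in $D^{D/(2\nu)}$ by $O(\log D/\log\log D)$.
- A matching lower bound for all adaptive randomized algorithms, even with exact evaluations.
- Bounds on the optimal regret below the threshold that agree to leading order.
- A superexponential separation between adaptive and non-adaptive search.

## 2 Preliminaries

### 2.1 Bayesian Optimization

Let $\mathcal X=[0,1]^D$, and let $f$ be a continuous centred GP on $\mathbb R^D$ with covariance $\kappa(\|x-y\|)$. An algorithm chooses $x_1,\dots,x_n\in\mathcal X$ adaptively and observes $f(x_j)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$. It then outputs $\hat x\in\mathcal X$. It may randomize, and its computation is unrestricted. Define

$$\mathrm{Reg}(n)=\inf_{\text{algorithms}}\mathbb E\big[\max_{\mathcal X}f-f(\hat x)\big],\qquad N(\varepsilon)=\min\{n:\mathrm{Reg}(n)\le\varepsilon\}.$$

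We write $N_{\rm na}(\varepsilon)$ for the same quantity when all queries must be chosen in advance.

Throughout, $D$ is sufficiently large. The constants $c,C$ and those hidden in $O(\cdot)$ and $\asymp$ depend only on $\kappa$ and $\sigma$. We write $|A|$ for volume, or for cardinality if $A$ is finite, and set

$$L=\log D,\qquad \theta=\sqrt{D/L}.$$

### 2.2 The Prior

By Schoenberg (1938), a continuous isotropic correlation function that is valid in every dimension has the form $\kappa(r)=\mathbb E\,e^{-Sr^2/2}$ for a random variable $S\ge0$. Put $G(s)=\mathbb P(S>s)$ and $\psi=1-\kappa$.

**Assumption 1.** The function $G$ is continuous and positive. There are $\beta\in(0,\frac12]$ and $C_0\ge1$ such that $G(\lambda s)\le C_0\lambda^{-\beta}G(s)$ for all $\lambda,s\ge1$, and $\kappa(r)\le C_0r^{-\beta}$ for all $r>0$.

The following kernels satisfy this assumption at every fixed lengthscale. The tail estimates are for $s\ge1$.

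- Matérn-$\nu$: $S$ is inverse gamma and $G(s)\asymp s^{-\nu}$.
- Powered exponential with exponent $\gamma\in(0,2)$: $S$ is positive stable and $G(s)\asymp s^{-\gamma/2}$.
- Rational quadratic with shape $\alpha$: $S$ is gamma and $G(s)\asymp s^{\alpha-1}e^{-cs}$.

Let $q(w)=\min\{s:G(s)\le w\}$. Our results are expressed through the unique solution $R_D>0$ of

$$G(e^{2R_D})=R_D/L. \tag{1}$$

Assumption 1 gives $R_D\to\infty$ and $R_D=O(\log L)$.

### 2.3 Gaussian Inequalities

We use the following standard results on bounded centred Gaussian processes (Adler and Taylor 2007; Bogachev 1998; Gordon 1985).

- **Borell–TIS.** If $\operatorname{Var}Y\le v$ everywhere, then $\sup Y-\mathbb E\sup Y$ is sub-Gaussian with variance proxy $v$.
- **Dudley.** If $\mathsf N$ denotes the covering numbers of the canonical metric $d$, then $\mathbb E\sup_{d(x,y)\le\delta}|Y(x)-Y(y)|\le C\int_0^\delta\sqrt{\log \mathsf N(\eta)}\,d\eta$.
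- **Sudakov–Fernique.** Increasing all increment variances does not decrease $\mathbb E\sup Y$.
- **Gordon.** For processes $Y_1,\dots,Y_k$, keep the covariances within each $Y_i$ fixed and increase those between different $Y_i$. Then $\mathbb P(\min_i\sup Y_i>t)$ does not decrease.
- **Cameron–Martin.** For $b$ in the RKHS, the log-likelihood ratio of $f+b$ against $f$ is $\mathcal N(\|b\|^2/2,\|b\|^2)$ under the law of $f+b$. Hence, for every measurable $E$ and $\zeta\ge0$,

$$\mathbb P(f+b\in E)\le e^{\zeta\|b\|+\|b\|^2/2}\,\mathbb P(f\in E)+e^{-\zeta^2/2}. \tag{2}$$

## 3 Proposed Method

### 3.1 Cell Description

Let $\rho$ solve $\psi(\rho)=1/L$, and let $B=B(0,\rho)$ be the closed Euclidean ball. We call its translates *cells*. Define $u$ by $|B|=e^{-u^2/2}$, and put $\Delta=L^{5/\beta}$.

We work on cubes $Q=[0,e^{-z}]^D$ with $0\le z=O(\log L)$. Let $\mathcal N_r$ be a fixed maximal $r$-separated subset of $Q$. Call a centred Gaussian process $Y$ *dominated* if $\mathbb E(Y(x)-Y(y))^2\le8\psi(\|x-y\|)$.

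**Lemma 1 (Cells).**

(a) We have $u^2=DL+O(D\log L)$. Uniformly for $|a|=O(\log L)$, we have $e^{-(u-a\theta)^2/2}=|B|e^{aD+o(D)}$.

(b) We have $|Q+B|\le e^{2D}|Q|$ and $|\mathcal N_\rho|\le e^{(3-z)D}/|B|$.

(c) Let $Y$ be dominated, with variance at most $v$, on a subset of a cell. Then $\mathbb E\sup Y\le C\theta$, and $\mathbb P(\sup Y>t+C\theta)\le e^{-t^2/(2v)}$ for $t\ge0$.

(d) Let $Y$ be dominated on a subset of $\mathcal X$, with variance at most $v$, where $v\ge D^{-5}$. Then $\sup|Y|\le C_2\sqrt{vDL}$, both in expectation and with probability at least $1-e^{-D}$.

(e) We have $I:=\int_{\|\xi\|\le2\Delta}\exp\big(-\tfrac{DL}{10}\psi((\|\xi\|-2\rho)_+)\big)\,d\xi\le e^{O(D)}|B|$.

**Lemma 2 (Local designs).** There is a constant $C_1\ge1$ with the following property. Let $A\subseteq\mathcal X$ be compact and contained in a ball of radius $\sqrt{D/s}$, and let $\max\{G(s),D^{-5}\}\le w\le1$. Then some fixed list of at most $e^{C_1D}$ queries in $A$ makes the posterior variance at most $C_1w$ throughout $A$.

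### 3.2 The Proposed Algorithm

The budget is $e^{RD}$ with $R_0\le R\le2R_D$, where $R_0$ is a large constant. Set

$$s_0=e^{2R_D}\Big(\frac{8C_0C_1R_D}{R}\Big)^{1/\beta},\qquad z=\max\{0,\tfrac12\log s_0-R+C_1+2\}.$$

By (1) and Assumption 1, $G(s_0)\le R/(8C_1L)$. Below, $\mu$ is the current posterior mean.

**Algorithm 1 (Survey, screen and refine).**

1. **Survey.** Split $Q=[0,e^{-z}]^D$ into $\lceil e^{-z}\sqrt{s_0}\rceil^D$ equal cubes. Apply Lemma 2 to each, with $s=s_0$ and $w=R/(8C_1L)$.
2. **Screen.** Let $A_0=\{x\in Q:\mu(x)\ge u-(z+R/4)\theta\}$.
3. **Refine.** For $j=0,1,\dots$, put $r_j=2^{-j}\rho$, $w_j=\max\{G(D/r_j^2),D^{-5}\}$ and $\delta_j=C_2\sqrt{C_1w_jDL}$.
   - List the balls $B(y,r_j)$, $y\in\mathcal N_{r_j}$, that meet $A_j$. If there are none, or more than $e^{RD/2}$, output $0$ and stop.
   - Apply Lemma 2 to the intersection of each listed ball with $Q$, with $s=D/r_j^2$ and $w=w_j$.
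   - If $w_j=D^{-5}$, output a maximizer of $\mu$ on $A_j$ and stop.
   - Otherwise let $A_{j+1}=\{x\in A_j:\mu(x)\ge\max_{A_j}\mu-2\delta_j\}$.

Step 3 is confidence-based elimination as in de Freitas, Smola and Zoghi (2012). Like Grill, Valko and Munos (2018), we control its cost by counting near-optimal regions under the prior.

## 4 Convergence Analysis

All proofs appear in the Supplementary Material.

### 4.1 Upper Bound

We split the regret of Algorithm 1 as

$$\max_{\mathcal X}f-f(\hat x)=\underbrace{\max_{\mathcal X}f-\max_Qf}_{\text{Term 1}}+\underbrace{\max_Qf-f(\hat x)}_{\text{Term 2}}.$$

**Lemma 3 (Bounding Term 1).** For $0\le z=O(\log L)$, we have $\mathbb E\max_Qf=u-z\theta+O(\theta)$. Moreover, $\max_Qf\ge u-(z+C)\theta$ with probability at least $1-e^{-\theta^2/2}$.

Term 2 needs two counting results.

**Lemma 4 (Screening).** With probability at least $1-3e^{-\theta^2/2}$, the set $A_0$ contains every maximizer of $f$ on $Q$ and meets at most $e^{RD/2}$ of the cells centred in $\mathcal N_\rho$.

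**Lemma 5 (Near-optimal balls).** Let $D^{-C}\le r\le1$, $\delta>0$ and $\eta=\delta/\sqrt{G(r^{-2})}$. Let $Z$ count the $y\in\mathcal N_r$ for which $B(y,r)\cap Q$ contains a point with $f\ge\max_Qf-\delta$. Then $\log\mathbb EZ=O(D+\eta\sqrt{DL}+\eta^2)$.

**Lemma 6 (Bounding Term 2).** Algorithm 1 makes at most $e^{RD}$ queries, and Term 2 has expectation at most $1/D$.

**Theorem 1.** Under Assumption 1:

- if $n\ge e^{(R_D+C)D}$, then $\mathrm{Reg}(n)\le1/D$;
- if $R_0\le R\le R_D$, then $\mathrm{Reg}(\lfloor e^{RD}\rfloor)\le\big(R_D-R+\frac1{2\beta}\log\frac{R_D}R+C\big)\theta$.

### 4.2 Lower Bound

Fix an algorithm and a scale $s$. Write $f=g+h$, where $g$ and $h$ are independent GPs with covariances $\mathbb E[e^{-Sr^2/2};S\le s]$ and $\mathbb E[e^{-Sr^2/2};S>s]$. We give the algorithm $g$ for free and track what it learns about $h$.

Let $\omega=\sqrt S\,W$, where $W\sim\mathcal N(0,I_D)$ is independent of $S$. Then

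$$\phi(x)=e^{i\langle\omega,x\rangle}\mathbf 1\{S>s\}$$

is a feature map for $h$. It takes values in complex $L^2$, viewed as a real Hilbert space with $\langle v,v'\rangle=\operatorname{Re}\mathbb E[v\overline{v'}]$.

Put $x_{n+1}=\hat x$, and let $P_j$ project onto the span of $\phi(x_1),\dots,\phi(x_j)$. With $U=\mathcal X+B$ and $\tau=D^{-\beta/5}$, define

$$T_j=\Big\{y\in U:\max_{x\in y+B}\|P_j\phi(x)\|>\tau\Big\},\qquad p(y)=\frac{\mathbb P(\sup_{y+B}f>t\mid g)}{|B|}.$$

Thus $T_j$ indexes the cells that the first $j$ queries have *touched*, and $p$ measures the density of peaks above a level $t$ given $g$.

**Lemma 7 (First contact).** If $G(s)>\tau^2$, then

$$\mathbb P(f(\hat x)>t+\theta)\le O(1/D)+2\,\mathbb E\int_{T_{n+1}}p.$$

**Lemma 8 (Mass of the touched set).** For every bounded $\bar p\ge0$ on $U$ and every sequence of queries,

$$\int_{T_{n+1}}\bar p\le(n+1)e^{o(D)}\Lambda(\bar p),\qquad\text{where}\quad \Lambda(\bar p)=\sup_{x\in U}\int_U\bar p(y)e^{-s\|x-y\|^2/2}dy.$$

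The algorithm can use $g$ to aim its queries at the places where $p$ is large. The next lemma shows that this gains only a factor $e^{O(D)}$.

**Lemma 9 (Peaks are spread out).** Let $s=q(20R_D/L)$ and $t=u-a\theta$ with $0\le a\le R_D$. There is a function $0\le\bar p\le p$, determined by $g$, such that

$$\mathbb E\int_U(p-\bar p)\le1/D,\qquad \mathbb E\Lambda(\bar p)\le e^{(a-R_D+O(1))D}.$$

**Theorem 2.** Under Assumption 1, if $R\ge0$ and $n\le e^{RD}$, then $\mathrm{Reg}(n)\ge(R_D-R-C)\theta$.

### 4.3 Sample Complexity

**Theorem 3.** Under Assumption 1:

- for $1/D\le\varepsilon\le\sqrt{D/\log D}$, we have $N(\varepsilon)^{1/D}\asymp e^{R_D}$;
- for $1/D\le\varepsilon\le1$, we have $c\sqrt{q(D^{-\beta/6})}\le N_{\rm na}(\varepsilon)^{1/D}\le C\sqrt{q(D^{-5})}$.

Substituting the tails from Section 2.2 gives the following rates.

| Kernel | $N^{1/D}$ | $N_{\rm na}^{1/D}$ |
|---|---|---|
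| Matérn-$\nu$ | $\Theta\big((\log D/\log\log D)^{1/(2\nu)}\big)$ | $D^{\Theta(1)}$ |
| Powered exponential | $\Theta\big((\log D/\log\log D)^{1/\gamma}\big)$ | $D^{\Theta(1)}$ |
| Rational quadratic | $\Theta(\sqrt{\log\log D})$ | $\Theta(\sqrt{\log D})$ |

## 5 Discussion

**On the Budget.** For $R_0\le R\le R_D$, the bounds of Theorems 1 and 2 differ by $O(\theta\log(2R_D/R))$. Since $R_D/R\le1+R_D-R$, they agree to leading order whenever $R_D-R\to\infty$. For the Matérn kernel and $n=\lfloor(\log D)^{\alpha D}\rfloor$ with fixed $0<\alpha<1/(2\nu)$, they give

$$\mathrm{Reg}(n)=\sqrt{\frac D{\log D}}\Big[\Big(\frac1{2\nu}-\alpha\Big)\log\log D-\frac1{2\nu}\log\log\log D+O_\alpha(1)\Big].$$

**On Cumulative Regret.** Returning a uniformly chosen query turns average regret into simple regret. So no algorithm, including GP-UCB and Thompson sampling, has bounded expected average regret before $e^{(R_D-C)D}$ rounds. Conversely, running Algorithm 1 and then repeating its output gives vanishing average regret by $e^{(R_D+C)D}$ rounds, for a larger $C$.

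**On the Kernel.** The superexponential cost comes from the unbounded support of $S$. It persists for the rational quadratic kernel, whose sample paths are infinitely differentiable. If $S$ is bounded, as for the squared exponential kernel, the construction in Lemma 2 already solves the problem with $e^{O(D)}$ queries.

**On the Limitations.** The results are asymptotic in $D$ and count evaluations only. We do not identify the constant factor in $N^{1/D}$ or the exponent in $D^{\Theta(1)}$.

## 6 Conclusion

For a broad class of isotropic priors, equation (1) determines the $D$-th root of the sample complexity of BO up to a constant factor. For Matérn priors this root is $(\log D/\log\log D)^{1/(2\nu)}$. It is unbounded, yet far smaller than the power of $D$ that non-adaptive designs require.

# Supplementary Material

## Proof for Lemma 1

For $r\le1\le\lambda$,

$$\psi(r/\lambda)\asymp\mathbb E\min\{1,Sr^2/\lambda^2\}=r^2\int_0^{r^{-2}}G(\lambda^2v)\,dv.$$

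On $v\ge1$, apply Assumption 1. On $v\le1$, the bound $G(s)\le C_0s^{-\beta}$ gives $\int_0^1G(\lambda^2v)\,dv\le C\lambda^{-2\beta}\int_0^1G$. Therefore

$$\psi(r/\lambda)\le C\lambda^{-2\beta}\psi(r),\qquad cr^2\le\psi(r)\le Cr^{2\beta}. \tag{3}$$

In particular $L^{-C}\le\rho\le1$.

(a) The volume formula for the ball gives $u^2=DL+2D\log(1/\rho)+O(D)$. Hence $au\theta-a^2\theta^2/2=aD+O(D\log^2L/L)$.

(b) The indicator of $Q+B$ is at most $\exp(D-D\operatorname{dist}(\cdot,Q)^2)$. The integral of this function is $e^D(e^{-z}+\sqrt{\pi/D})^D\le e^{2D}|Q|$. The open balls of radius $\rho/2$ around the points of $\mathcal N_\rho$ are disjoint and lie in $Q+B$, which gives the second bound.

(c) By (3), the canonical diameter is $O(L^{-1/2})$, and the covering number at scale $\eta L^{-1/2}$ is at most $(C\eta^{-1/\beta})^D$ for $\eta\le1$. Apply Dudley's inequality and then Borell–TIS.

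(d) The canonical diameter is at most $2\sqrt v$, and the covering number at scale $\eta\le1$ is at most $(C\sqrt D\eta^{-1/\beta})^D$. Apply the same two inequalities.

(e) The region $\|\xi\|\le4\rho$ contributes at most $4^D|B|$. The rest is covered by the shells $2^j\rho\le\|\xi\|\le2^{j+1}\rho$ with $2\le j=O(\log L)$. On shell $j$, monotonicity of $\psi$ and (3) give $L\psi(\|\xi\|-2\rho)\ge c\min\{4^{\beta j},L\}$. So this shell contributes at most

$$2^{(j+1)D}|B|\exp(-cD\min\{4^{\beta j},L\})\le e^{O(D)}|B|.$$

Summing over $j$ proves the claim. ∎

## Proof for Lemma 2

Centre the ball at the origin. We use the Taylor features of the Gaussian kernel (Cotter, Keshet and Srebro 2011), mixed over $S$:

$$\varphi(x)=\Big(e^{-S\|x\|^2/2}S^{|\alpha|/2}x^\alpha/\sqrt{\alpha!}\Big)_{\alpha\in\mathbb N^D}\in L^2(\mathbb P;\ell^2).$$

These satisfy $\langle\varphi(x),\varphi(y)\rangle=\kappa(\|x-y\|)$. Given $S$, the squared mass of $\varphi(x)$ is distributed over the degrees $|\alpha|$ as a Poisson law with mean $S\|x\|^2$. We make three changes to $\varphi(x)$.

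1. Delete the part with $S>s$. The squared error is $G(s)\le w$.
2. In what remains, delete the degrees above $3D$. Since $S\|x\|^2\le D$, the squared error is at most $e^{(e-1)D-3D}\le w$.
3. In the exponential factor, round $\|x\|^2$ up to a multiple of $w/s$. The squared error is at most $w^2/4$.

The three errors are orthogonal. So every $\varphi(x)$ with $x\in A$ is within squared distance $3w$ of a single subspace of dimension $m\le(D/w+2)\binom{4D}{D}=e^{O(D)}$.

We now use the determinant identity of Srinivas et al. (2012) and the low-rank splitting of Vakili, Khezeli and Picheny (2021). We may assume $\sigma\ge1$, because reducing the noise only reduces the variance for a given design.

Make $n=\lceil m/w^2\rceil=e^{O(D)}$ queries, each at a point of $A$ with the largest current posterior variance $v_j$. This list does not depend on the observations. Its Gram matrix is a sum $K_1+K_2$ of positive semidefinite matrices with $\operatorname{rank}K_1\le m$, $\operatorname{tr}K_1\le n$ and $\operatorname{tr}K_2\le3nw$. Therefore

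$$\sum_j\frac{v_j}{2\sigma^2}\le\sum_j\log\Big(1+\frac{v_j}{\sigma^2}\Big)=\log\det\Big(I_n+\frac{K_1+K_2}{\sigma^2}\Big)\le m\log\Big(1+\frac nm\Big)+3nw\le4nw.$$

The last step uses $\log(1+y)\le\sqrt y$. The final variance on $A$ is at most $\min_jv_j\le8\sigma^2w$. ∎

## Proof for Lemma 3

The cells centred in $\mathcal N_\rho$ cover $Q$. By Lemma 1(a)–(c) and Borell–TIS,

$$\mathbb E\max_Qf\le\sqrt{2\log|\mathcal N_\rho|}+C\theta\le u-z\theta+O(\theta).$$

For the reverse inequality we use the second moment method, as for the random energy model (Derrida 1981). By Lemma 1(a) and (e), there is a constant $C'$ such that $t=u-(z+C')\theta$ satisfies $|Q|e^{-t^2/2}\ge I$. Let $X=|\{x\in Q:f(x)>t\}|$. Then $\mathbb EX\ge|Q|e^{-t^2/2}/(3t)$.

For two points at distance $r$, the tail bound for $f(x)+f(y)$ gives

$$\mathbb P(f(x)>t,\ f(y)>t)\le e^{-t^2/(1+\kappa(r))}\le\min\big\{e^{-t^2+t^2\kappa(r)},\ e^{-t^2/2-t^2\psi(r)/4}\big\}.$$

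Use the first bound for $r>\Delta$, where $\kappa(r)\le C_0L^{-5}$, and the second for $r\le\Delta$. This yields

$$\mathbb EX^2\le|Q|^2e^{-t^2+O(D/L^4)}+|Q|e^{-t^2/2}I\le e^{o(\theta^2)}(\mathbb EX)^2.$$

By Cauchy–Schwarz, $\mathbb P(\max_Qf>t)\ge e^{-o(\theta^2)}$. Borell–TIS then forces $\mathbb E\max_Qf\ge t-o(\theta)$. A second application of Borell–TIS gives the probability bound. ∎

## Proof for Lemma 4

The survey is a fixed design, so $\mu$ and $f-\mu$ are independent centred Gaussian processes. Both $\mu$ and $2f-\mu=\mu+2(f-\mu)$ are dominated. Their variances on $Q$ are at most $1$ and $1+3R/(8L)$ respectively.

By Lemma 1(a)–(c), the expected number of cells that meet $A_0$ is at most

$$|\mathcal N_\rho|\,|B|\,e^{(z+R/4+O(1))D}\le e^{(R/4+O(1))D}.$$

If $R_0$ is large, Markov's inequality shows that this number exceeds $e^{RD/2}$ with probability at most $e^{-D}$.

Now suppose that the event of Lemma 3 holds and that some maximizer lies outside $A_0$. At that point, $2f-\mu>u-(z-R/4+2C)\theta$. We apply Lemma 1(a)–(c) with $1/(1+v)\ge1-v$. The probability that $2f-\mu$ exceeds this level anywhere in $Q$ is at most

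$$|\mathcal N_\rho|\,|B|\exp\Big(\Big(z-\frac R4+\frac{3R}{16}+O(1)\Big)D\Big)\le e^{(O(1)-R/16)D}\le e^{-D}.\qquad∎$$

## Proof for Lemma 5

Fix a constant $\lambda\ge2$ with $C_0\lambda^{-\beta}\le1/2$. The event $J=\{r^{-2}<S\le\lambda r^{-2}\}$ has probability at least $G(r^{-2})/2$. Define

$$b_y(x)=\frac{2\delta}{e^{-\lambda/2}-e^{-\lambda^2/2}}\ \mathbb E\big[e^{-S\|x-y\|^2/2}\mid J\big].$$

The conditional expectation is the inner product of the feature $e^{i\langle\omega,x\rangle}$ of $f$ with $e^{i\langle\omega,y\rangle}\mathbf 1_J/\mathbb P(J)$. Hence $b_y$ has RKHS norm $O(\eta)$.

The conditional expectation is at least $e^{-\lambda/2}$ on $B(y,r)$ and at most $e^{-\lambda^2/2}$ outside $B(y,\lambda r)$. Let $E_y$ be the set of continuous functions whose maximizers on $Q$ all lie in $B(y,\lambda r)$. If $y$ is counted by $Z$, it follows that $f+b_y\in E_y$.

By a packing bound, each function lies in at most $(2\lambda+1)^D$ of the sets $E_y$. Sum (2) over $y\in\mathcal N_r$ with $\zeta=\sqrt{2\log|\mathcal N_r|}=O(\sqrt{DL})$. We obtain

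$$\mathbb EZ\le(2\lambda+1)^De^{O(\eta\sqrt{DL}+\eta^2)}+1.\qquad∎$$

## Proof for Lemma 6

*Queries.* Since $e^{-z}\sqrt{s_0}\le e^{R-C_1-2}$ and $R\ge R_0$, the survey uses at most $(2e^{R-2})^D$ queries. Since $G(s)\le C_0s^{-\beta}$, there are $O(L)$ refinement rounds, and $r_j\ge D^{-C}$ in each. Each round uses at most $e^{(R/2+C_1)D}$ queries. For large $R_0$, the total is at most $e^{RD}$.

*Accuracy.* We show by induction that $A_j$ contains the maximizers of $f$ on $Q$ and that the list in round $j$ has at most $e^{RD/2}$ balls. Lemma 4 gives the case $j=0$.

Condition on the data after the queries of round $j$. Then $f-\mu$ is a dominated process with variance at most $C_1w_j$ on $A_j$. By Lemma 1(d), $\sup_{A_j}|f-\mu|\le\delta_j$ except with probability $e^{-D}$.

Suppose that this bound holds and the round is not the last. Then $A_{j+1}$ retains the maximizers, and all its points are $4\delta_j$-optimal on $Q$. Moreover,

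$$w_j=G\big(\tfrac D4r_{j+1}^{-2}\big)\le CD^{-\beta}G(r_{j+1}^{-2}).$$

So Lemma 5 with $r=r_{j+1}$ and $\delta=4\delta_j$ has $\eta=O(D^{-\beta/2}\sqrt{DL})$, and it gives $\mathbb EZ\le e^{O(D)}$. The variable $Z$ depends only on $f$ and bounds the length of the next list. By Markov's inequality, $Z\le e^{RD/2}$ except with probability $e^{-D}$. This completes the induction.

In the last round the output is $2\delta_j$-optimal on $Q$, with $\delta_j=O(D^{-2}\sqrt L)$. The total failure probability is $O(e^{-\theta^2/2})$. Since $\mathbb E\max_{\mathcal X}f^2=O(DL)$, Cauchy–Schwarz shows that failures contribute $o(1/D)$ to the expectation. ∎

## Proof for Theorem 1

For a constant $C_3$, we have

$$z=\max\Big\{0,\ R_D-R+\frac1{2\beta}\log\frac{R_D}R+C_3\Big\}.$$

If $R=R_D+C_3$, then $z=0$ and Term 1 vanishes. Lemma 6 gives the first claim. In general, Lemma 3 applied to $\mathcal X$ and to $Q$ bounds the expectation of Term 1 by $(z+C)\theta$. Adding Lemma 6 gives the second claim. ∎

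## Proof for Lemma 7

Let $\mathcal F_j$ be generated by $g$, the algorithm's seed, all noise variables, and $h(x_1),\dots,h(x_j)$. Then $x_j$, $P_j$ and $T_j$ are $\mathcal F_{j-1}$-measurable.

Let $e_j$ be the Gram–Schmidt vectors of $\phi(x_1),\phi(x_2),\dots$, with $e_j=0$ for a redundant query. By successive Gaussian conditioning,

$$m_j(x):=\mathbb E[h(x)\mid\mathcal F_j]=\sum_{i\le j}\zeta_i\langle e_i,\phi(x)\rangle,$$

where $\zeta_i$ is standard normal given $\mathcal F_{i-1}$ whenever $e_i\ne0$. Given $\mathcal F_j$, the residual $h-m_j$ is a centred GP with feature map $(\mathrm{Id}-P_j)\phi$.

*Step 1: the mean is small at untouched points.* We claim that, with probability $1-O(1/D)$,

$$m_j(x)\le\theta\quad\text{for all }j\text{ and all }x\in\mathcal X\text{ with }\|P_j\phi(x)\|\le\tau. \tag{4}$$

For fixed $x'$ and $\lambda$, the process $\exp(\lambda m_j(x')-\lambda^2\|P_j\phi(x')\|^2/2)$ is a martingale. The maximal inequality with $\lambda=\theta/(8\tau^2)$ gives

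$$\mathbb P\big(\exists j:\ m_j(x')>\theta/2,\ \|P_j\phi(x')\|\le2\tau\big)\le e^{-\theta^2/(32\tau^2)}.$$

Take a union bound over a $D^{-2/\beta}$-net of $\mathcal X$ with $e^{O(DL)}$ points. The total is $O(1/D)$, because $\theta^2/\tau^2=D^{1+2\beta/5}/L$.

If $x'$ is the net point nearest to $x$, then $\|\phi(x)-\phi(x')\|\le CD^{-2}\le\tau$ by (3). Also $|m_j(x)-m_j(x')|\le\mathbb E[\Omega\mid\mathcal F_j]$, where $\Omega$ is the modulus of continuity of $h$ on $\mathcal X$ at distance $D^{-2/\beta}$. Dudley's inequality gives $\mathbb E\Omega=O(D^{-2}\sqrt{DL})$. By Doob's inequality, $\max_j\mathbb E[\Omega\mid\mathcal F_j]\le1$ with probability $1-O(1/D)$. This proves (4).

*Step 2: charging each cell when it is first touched.* Define

$$E_{y,j}=\Big\{y\in T_j\setminus T_{j-1},\ \ \sup_{y+B}(f-m_{j-1})>t\Big\}.$$

Suppose that (4) holds and $f(\hat x)>t+\theta$, and let $y\in\hat x+B$. We have $T_0=\emptyset$ and $\|P_{n+1}\phi(\hat x)\|^2=G(s)>\tau^2$. So $y\in T_j\setminus T_{j-1}$ for some $j$. For this $j$, (4) gives $m_{j-1}(\hat x)\le\theta$, and hence $E_{y,j}$ occurs. As such points $y$ fill a set of volume $|B|$,

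$$\mathbb P(f(\hat x)>t+\theta)\le O(1/D)+\frac1{|B|}\int_U\sum_j\mathbb P(E_{y,j})\,dy.$$

Condition on $\mathcal F_{j-1}$. Let $m'=\sum_{i<j}\zeta_i'\langle e_i,\phi(\cdot)\rangle$, where the $\zeta_i'$ are fresh standard normal variables. Then $h-m_{j-1}+m'$ has the prior law of $h$. At a maximizer of $f-m_{j-1}$ on $y+B$, the independent process $m'$ is nonnegative with probability at least $1/2$. Therefore

$$\mathbb P(E_{y,j}\mid\mathcal F_{j-1})\le2|B|\,p(y)\,\mathbf 1\{y\in T_j\setminus T_{j-1}\}.$$

Take expectations, sum over $j$ and integrate over $y$. ∎

## Proof for Lemma 8

Let $V$ be the range of $P_{n+1}$. We enlarge $V$ so that it detects the centre of every touched cell. The event $H=\{\|\omega\|\le D^{3/4}\}$ satisfies

$$\mathbb P(H^c)\le G(\sqrt D/2)+\mathbb P(\|W\|^2>2D)=O(D^{-\beta/2})=o(\tau^2).$$

Let $K=\lceil D^{4/5}\rceil$. Let $V'$ be spanned by the products $v\,\mathbf 1_H\,\Pi(\omega)$, where $v\in V$ and $\Pi$ is a complex polynomial of degree less than $K$. Then $\dim V'\le2(n+1)(D+1)^K=(n+1)e^{o(D)}$. Let $P'$ project onto $V'$.

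Let $y\in T_{n+1}$. There are $\xi\in B$ and a unit vector $v\in V$ with

$$\tau<\langle v,\phi(y+\xi)\rangle=\langle ve^{-i\langle\omega,\xi\rangle},\phi(y)\rangle.$$

Multiplying $v$ by $\mathbf 1_H$ changes the right side by at most $\mathbb P(H^c)^{1/2}=o(\tau)$. On $H$, replacing the exponential by its Taylor polynomial of degree $K-1$ causes a uniform error of at most $D^{3K/4}/K!=o(\tau)$. We obtain $v'\in V'$ with $\|v'\|\le2$ and $\langle v',\phi(y)\rangle\ge\tau/2$. Hence $\|P'\phi(y)\|\ge\tau/4$.

With $\Sigma=\int_U\bar p(y)\,\phi(y)\otimes\phi(y)\,dy$, it follows that

$$\int_{T_{n+1}}\bar p\le16\tau^{-2}\operatorname{tr}(P'\Sigma)\le16\tau^{-2}\dim(V')\,\|\Sigma\|.$$

The operator $\Sigma$ has the same norm as the integral operator on $L^2(\bar p\,dy)$ with kernel $\langle\phi(x),\phi(y)\rangle$. This kernel is symmetric and lies between $0$ and $e^{-s\|x-y\|^2/2}$. Schur's test gives $\|\Sigma\|\le\Lambda(\bar p)$. ∎

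## Proof for Lemma 9

Put $w=G(s)=20R_D/L$ and $k=\lceil L\rceil$. Since $w\to0$, we have $s\ge1$. Then (1) and Assumption 1 give

$$(20C_0)^{-1/\beta}e^{2R_D}\le s\le e^{2R_D}. \tag{5}$$

If $h_1,h_2,\dots$ are independent copies of $h$, then

$$|B|^l\,\mathbb E\prod_{i\le l}p(y_i)=\mathbb P\Big(\min_{i\le l}\sup_{y_i+B}(g+h_i)>t\Big). \tag{6}$$

*Step 1: nearby pairs.* Let $r=\|y_1-y_2\|$. Consider the process $(g+h_1)(x)+(g+h_2)(x')$ on $(y_1+B)\times(y_2+B)$. Its expected supremum is at most $2C\theta$ by Lemma 1(c). Its variance is at most $2(1+\chi)$, where $\chi=\min\{1-w,\kappa((r-2\rho)_+)\}$.

Put $t'=t-C\theta$. By (6) and Borell–TIS,

$$|B|^2\,\mathbb E[p(y_1)p(y_2)]\le e^{-t'^2/(1+\chi)}\le\exp\Big(-\frac{t'^2}2-\frac{t'^2}8\big[w+\psi((r-2\rho)_+)\big]\Big).$$

We have $t'^2/8\ge DL/10$ and $wDL/10=2R_DD$. So Lemma 1(a), (b) and (e) give

$$\mathbb E\iint_{y_1,y_2\in U,\ \|y_1-y_2\|\le2\Delta}p(y_1)p(y_2)\le e^{(a-2R_D+O(1))D}. \tag{7}$$

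*Step 2: distant points.* Let $y_1,\dots,y_l$, with $l\le k$, be pairwise more than $\Delta$ apart. Put $\kappa_0=\kappa(\Delta/2)=O(L^{-5})$. Take independent standard normals $\zeta_0,\dots,\zeta_l$ and independent copies $f_i$ of $f$. On the cells $y_i+B$, compare

$$Y_i=g+h_i+\sqrt{\kappa_0}\,\zeta_i\qquad\text{with}\qquad X_i=f_i+\sqrt{\kappa_0}\,\zeta_0.$$

The covariances within each cell agree. Between cells they are at most $\kappa_0$ for $Y$ and equal to $\kappa_0$ for $X$. We restrict to the event $\zeta_1,\dots,\zeta_l\ge0$ and apply Gordon's inequality. This bounds (6) by

$$2^l\,\mathbb P\big(\min_i\sup X_i>t\big)\le2^l\Big(\mathbb P\big(\sup_Bf>t-\theta\big)^l+e^{-\theta^2/(2\kappa_0)}\Big).$$

Here $e^{-\theta^2/(2\kappa_0)}\le e^{-cDL^4}\le|B|^l$. By Lemma 1(a) and (c),

$$\mathbb E\prod_{i\le l}p(y_i)\le e^{l(a+O(1))D}. \tag{8}$$

*Step 3: truncation.* Let $M=e^{(a-R_D)D}$. Set $\bar p(y)=p(y)$ if $\int_{U\cap B(y,2\Delta)}p\le M$, and $\bar p(y)=0$ otherwise. By (7) and $R_D\to\infty$,

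$$\mathbb E\int_U(p-\bar p)\le M^{-1}e^{(a-2R_D+O(1))D}=e^{(O(1)-R_D)D}\le1/D.$$

Every ball of radius $\Delta$ has $\bar p$-mass at most $M$. Indeed, if it contains a point $y$ with $\bar p(y)>0$, then it lies inside $B(y,2\Delta)$.

*Step 4: moments.* For fixed $x$, let $F(x)=\int_U\bar p(y)e^{-s\|x-y\|^2/4}dy$. Expand $F(x)^k$ as an integral over $(y_1,\dots,y_k)$. Going through the indices in order, call $y_i$ a *leader* if it is more than $\Delta$ from all earlier leaders.

Fix the set of leader indices and the positions of the leaders. Every other point lies within $\Delta$ of a leader, so integrating it out contributes a factor of at most $kM$. Now take expectations and integrate over the leaders. By (8) and (5), each leader contributes a factor of at most

$$e^{(a+O(1))D}(4\pi/s)^{D/2}\le e^{O(D)}M.$$

Summing over the sets of leader indices gives $\mathbb EF(x)^k\le(e^{O(D)}M)^k$.

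Finally, let $\Gamma$ be the grid in $\mathcal X$ with spacing $1/\lceil\sqrt s\rceil$. By (5), it has $e^{O(D\log L)}$ points, and each $x\in U$ is within $\sqrt{D/s}$ of some $x'\in\Gamma$. Since $\|x-y\|^2\ge\frac12\|x'-y\|^2-\|x-x'\|^2$, we have $\Lambda(\bar p)\le e^{D/2}\max_\Gamma F$. Therefore

$$\mathbb E\Lambda(\bar p)\le e^{D/2}\Big(\sum_{x'\in\Gamma}\mathbb EF(x')^k\Big)^{1/k}\le e^{O(D)}M.\qquad∎$$

## Proof for Theorem 2

Let $a=R_D-R-C_4$, where $C_4$ is a constant chosen below. If $a<0$, the claim is trivial for $C\ge C_4$. Otherwise take $s$ and $t$ as in Lemma 9. Then $G(s)>\tau^2$, and Lemmas 7–9 give

$$\mathbb P\big(f(\hat x)>u-(a-1)\theta\big)\le O(1/D)+e^{(R+a-R_D+O(1))D}.$$

The $O(1)$ term is uniform in $a$, so the right side is $O(1/D)$ when $C_4$ is large. By Lemma 3 with $z=0$, the regret is then at least $(a-C)\theta$ with probability $1-O(1/D)$. The regret is nonnegative and $a=O(\log L)$, so the theorem follows. ∎

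## Proof for Theorem 3

Theorem 1 gives $N(\varepsilon)\le e^{(R_D+O(1))D}$. Theorem 2 with $R=R_D-C-2$ gives regret at least $2\theta>\varepsilon$. Together these prove the first claim.

*Non-adaptive upper bound.* Let $s=q(D^{-5})$. Split $\mathcal X$ into $\lceil\sqrt s\rceil^D$ cubes, apply Lemma 2 to each with $w=D^{-5}$, and output a maximizer of $\mu$. By Lemma 1(d), the expected regret is $O(D^{-2}\sqrt L)\le1/D$.

*Non-adaptive lower bound.* Condition on the design, and use the notation of Section 4.2 with $w=D^{-\beta/6}$ and $s=q(w)$. The projection $P_n$ is now deterministic. Suppose that $n\le(c_0\sqrt s)^D$ for a small constant $c_0$. Lemma 8 with $\bar p=1$ gives

$$|T_n|\le(n+1)e^{o(D)}(2\pi/s)^{D/2}\le e^{-C_5D},$$

where $C_5$ can be made as large as we wish by decreasing $c_0$.

Let $A=\{x\in\mathcal X:\|P_n\phi(x)\|>\tau\}$, so that $A+B\subseteq T_n$. If $f(x)>t$ for some $x\in A$, then $\sup_{y+B}f>t$ for every $y\in x+B$. By stationarity and Markov's inequality,

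$$\mathbb P\big(\sup_Af>t\big)\le\frac{|T_n|}{|B|}\,\mathbb P\big(\sup_Bf>t\big).$$

By Lemma 1(a), (c) and Borell–TIS, $\mathbb E\sup_Af\le u-(C_5-C)\theta$. For large $C_5$, Lemma 3 shows that this is at most $\mathbb E\max_{\mathcal X}f-\theta$. By Jensen's inequality, the same bound holds for $\mathbb E\sup_A\bar\mu$, where $\bar\mu=g+m_n=\mathbb E[f\mid\mathcal F_n]$.

On $\mathcal X\setminus A$, the process $m_n$ is dominated and has variance at most $\tau^2$. Also, $1-e^{-Sr^2/2}$ increases with $S$, so the increment variances of $g$ are at most $1-w$ times those of $f$. Sudakov–Fernique, Lemma 1(d) and $\tau=o(w)$ give

$$\mathbb E\sup_{\mathcal X\setminus A}\bar\mu\le\sqrt{1-w}\ \mathbb E\max_{\mathcal X}f+C\tau\sqrt{DL}\le\mathbb E\max_{\mathcal X}f-cw\sqrt{DL}.$$

If either $A$ or its complement is empty, we omit it. Each of the two suprema has variance at most $1$, so

$$\mathbb Ef(\hat x)=\mathbb E\bar\mu(\hat x)\le\mathbb E\max_{\mathcal X}f-\min\{\theta,\ cw\sqrt{DL}\}+2.$$

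The expected regret therefore tends to infinity, and in particular it exceeds $\varepsilon$. ∎
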